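# Sparse PCA in High Dimensions Is a Gaussian Sequence Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vu and Lei showed that a sparse leading eigenvector can be estimated at the rate of the Gaussian sequence model, even when the rest of the covariance matrix is unknown and arbitrary. We prove that this agreement extends from one rate to entire risk functions. For Gaussian data and any bounded loss satisfying a mild covering condition, every procedure in the sequence model has a counterpart in PCA with the same risk up to $o(1)$, uniformly over the unknown covariance. The two minimax risks agree up to $o(1)$. The dimension $p$ may be far larger than the sample size $n$, so that the covariance itself cannot be estimated. Over $\ell_q$ balls, $q\in[0,1]$, with $p$ polynomially larger than $n$, the equivalence holds if and only if the minimax rate is $o(n^{-1/4})$. For sub-Gaussian data, procedures transfer in the same way once the noise level is multiplied by a constant.

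## 1 Introduction

The Gaussian sequence model is the best understood problem in high-dimensional statistics. Its theory includes exact minimax risks, adaptation, variable selection, multiple testing and confidence sets. In sparse principal components analysis (PCA) these questions have been studied one at a time, usually under a spiked covariance model.

Vu and Lei [23] assumed only that the leading eigenvector is sparse and that its eigenvalue is separated from the others. They found that the minimax rate is that of the sequence model, with an explicit function of two eigenvalues acting as the noise variance. This raises the question of whether the two problems share only a rate, or whether whatever can be done in the sequence model can also be done in PCA. We show that the latter is true, and we find the sparsity level at which it stops being true.

### 1.1 The Leading Eigenvector and Its Background

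We observe i.i.d. mean-zero vectors $X_1,\dots,X_n\in\mathbb R^p$ with covariance
$$\Sigma=\lambda_1\theta\theta^T+\lambda_2\Sigma_0,\qquad \|\theta\|=1,\quad 0\preceq\Sigma_0\preceq I,\quad \Sigma_0\theta=0. \tag{1}$$
The numbers $\lambda_1>\lambda_2>0$ are fixed and known. The target is $\theta$, up to sign. The *background* $\Sigma_0$ is unknown and has no structure, so it cannot be estimated consistently when $p\gg n$. The spiked model is the special case
$$\Sigma_\theta=\lambda_2I+(\lambda_1-\lambda_2)\theta\theta^T.$$

### 1.2 Sparsity Constraints and the Sequence Model

Let $\Theta_q$ be the set of unit vectors with $\sum_j|\theta_j|^q\le R_q$. For $q=0$ the sum counts the nonzero entries. In the high-dimensional regime, the minimax error over $\Theta_q$ has order $\rho_n$ [23, 24], where
$$\rho_n^2=R_q\Big(\frac{\log p}{n}\Big)^{1-q/2}.$$
This is also the rate in the sequence model
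$$y=\varsigma\theta+\frac{\sigma}{\sqrt n}\,z,\qquad \sigma^2=\frac{\lambda_1\lambda_2}{(\lambda_1-\lambda_2)^2}. \tag{2}$$
Here $z\sim N(0,I_p)$, and $\varsigma$ is an independent uniform sign that reflects the sign ambiguity of an eigenvector. We write $Q_{\theta,\sigma}$ for the law of $y$, and use the same notation for other noise levels.

### 1.3 Decision-Theoretic Framework and High-Dimensional Scaling

**Parameter space.** Let $\Theta=-\Theta$ be any set of unit vectors. The class $\mathcal G(\Theta)$ consists of the laws $N(0,\Sigma)$ satisfying (1) with $\theta\in\Theta$. The class $\mathcal S_K(\Theta)$ consists of all mean-zero laws with such a covariance for which $\|\langle X,v\rangle\|_{\psi_2}\le K\sqrt{\lambda_1}$ for every unit $v$. It contains the centered sub-Gaussian laws of [23], and it contains $\mathcal G(\Theta)$ when $K^2\ge 8/3$.

**Loss function.** We do not fix a loss. The risk of a procedure in (2) is the expectation of a function of $y$. We therefore look for a randomized statistic $\hat y=\hat y(X_1,\dots,X_n)$ that reproduces many such expectations at once. For a class $\mathcal P$, define
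$$\Delta_M(\mathcal P,\sigma)=\sup_{f_1,\dots,f_M}\ \inf_{\hat y}\ \sup_{P\in\mathcal P}\ \max_{j\le M}\Big|\mathbb E_Pf_j(\hat y)-\int f_j\,dQ_{\theta(P),\sigma}\Big| .$$
The $f_j:\mathbb R^p\to[0,1]$ are arbitrary measurable functions. The statistic may depend on them, but not on $\theta$ or $\Sigma_0$.

**Scaling.** Our main bounds are non-asymptotic. The dimension enters only through the metric entropy of $\Theta$, and $M$ may be as large as $e^{\sqrt n}$.

### 1.4 Gaussianization by Posterior Sampling

Near a preliminary estimate of $\theta$, Gaussian data can be rearranged into observations $W_t\sim N(Ah,\Gamma)$. Here $h$ is the rescaled remaining error, and the matrices $A\succeq I\succeq\Gamma$ depend on the background. An oracle would add $N(0,I-\Gamma)$ noise and then undo $A$. A statistician can estimate neither matrix.

By the minimax theorem, however, it is enough to succeed against each prior. For every observation we draw a fresh $\Gamma'$ from the current posterior and add $N(0,I-\Gamma')$ noise. The draw may be far from the truth, but two exact identities survive. The added noise has mean zero whatever the truth is. Averaged over the prior, the total noise is standard Gaussian.

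The function $f_j$ can therefore detect the substitution only through the information that the data carry about its index $j$ and about $h$. This information is shared among all the observations, and averaging them makes its effect vanish.

### 1.5 Related Work

Minimax rates in spiked models are given in [3, 7], and for general constraint sets in [6]. Cai, Ma and Wu [7] reduce the spiked model to a regression problem at the level of rates. Less is known under (1), where standard methods designed for spiked covariances can fail [12]. The variable selection results of Lei and Vu [14] restrict the correlations between relevant and irrelevant variables. The confidence intervals of Janková and van de Geer [9] require a sparse inverse Hessian. Those of Koltchinskii, Löffler and Nickl [11] require effective rank $o(n)$. Debiasing in regression [10] and high-dimensional central limit theorems [8] give Gaussian approximations for coordinates and maxima, with a covariance that depends on the nuisance. Our approximation covers arbitrary bounded functions, and its limit has independent noise coordinates.

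The approximate comparison of experiments is due to Le Cam [13]. Brown and Low [4] and Nussbaum [16] proved the basic nonparametric equivalences. We use Nussbaum's device of localizing each half of the sample with the other half.

Several other ingredients are borrowed. Using the minimax theorem to fool a family of tests is familiar in complexity theory [21]. Conditioning on a random number of observations is the pinning argument of [15, 17]. Chaining of mutual information appears in [1]. Our counterexample for the threshold adapts the mixtures of [5, 18]. To our knowledge, the Gaussianization in Proposition 1 and the equivalence it yields are new.

Section 2 states the results and Section 3 gives the main proofs. Section 4 discusses extensions. Auxiliary proofs are in the Appendix.

## 2 Main Results

Let $H(x)$ be the logarithm of the smallest size of an $x$-net of $\Theta$. Throughout, $n\ge2$, and constants $c,C,C_0,\dots$ depend only on $\lambda_1,\lambda_2,K$ unless stated otherwise.

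**Assumption 1.** The number $d\ge\log n$ and the radius $\epsilon=\sqrt{d/n}$ satisfy
$$\int_0^\epsilon\sqrt{H(x)}\,dx\le\sqrt n\,\epsilon^2 .$$

This is the usual condition for estimation at rate $\epsilon$, and $d$ is an effective dimension. For $s$-sparse vectors and $p\ge n$, one can take $d=Cs\log p$.

Our first result shows that PCA is no easier than the sequence model.

**Theorem 1 (Lower Bound).** *Under Assumption 1 there is a Markov kernel that, for every $\theta\in\Theta$, maps $Q_{\theta,\sigma}$ to within total variation distance $C(d^2/n)^{1/5}$ of $N(0,\Sigma_\theta)^{\otimes n}$.*

The main result is that PCA is no harder, whatever the background.

**Theorem 2 (Upper Bound).** *Suppose Assumption 1 holds, and let $\kappa=d(d+\log M)/n$.*

1. *For Gaussian data, $\Delta_M(\mathcal G(\Theta),\sigma)\le C\kappa^{1/5}$.*
2. *For sub-Gaussian data, $\Delta_M(\mathcal S_K(\Theta),\bar\sigma)\le C\kappa^{1/2}$, where $\bar\sigma$ depends only on $\lambda_1,\lambda_2,K$.*

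Let $L(\theta,a)=L(-\theta,a)\in[0,1]$ be a loss on an arbitrary action space. Write $\mathcal R(\mathcal P)$ for its minimax risk over $\mathcal P$, and $\mathcal R_{\rm seq}(\sigma)$ for its minimax risk in (2).

**Corollary 1 (Transfer of risks).** *Suppose Assumption 1 holds and the functions $L(\theta,\cdot)$, $\theta\in\Theta$, have a $\delta$-net of size $M$ in the supremum norm. Put $\delta'=C\kappa^{1/5}+2\delta$. For every procedure in (2) there is a PCA procedure whose risk at each $P\in\mathcal G(\Theta)$ is within $\delta'$ of the original risk at $\theta(P)$. Moreover,*
$$|\mathcal R(\mathcal G(\Theta))-\mathcal R_{\rm seq}(\sigma)|\le\delta',$$
*and, for $K^2\ge8/3$,*
$$\mathcal R_{\rm seq}(\sigma)-\delta'\le\mathcal R(\mathcal S_K(\Theta))\le\mathcal R_{\rm seq}(\bar\sigma)+\delta' .$$

*Proof.* Let $f_j(y)$ be the expected loss of the procedure on input $y$, measured by the $j$th element of the net. Apply the procedure to the statistic $\hat y$ of Theorem 2. For the lower bounds, compose a PCA procedure with the kernel of Theorem 1. ∎

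The covering condition is mild. For $s$-sparse vectors and $p\ge n$, it holds with $\delta=1/n$ and $\log M=O(s\log p)$ whenever the loss is $p^{O(1)}$-Lipschitz in $\theta$ on each fixed support.

The next theorem shows that the condition $d=o(\sqrt n)$ is sharp, and that $\hat y$ must be allowed to depend on the functions $f_j$.

**Theorem 3 (Sharp Threshold).** *Fix $q\in[0,1]$ and $c_*>0$. Let $n\to\infty$ with $R_q\ge3$ and $n^{1+c_*}\le p\le e^n$.*

1. *If $\rho_n=o(n^{-1/4})$, then the bounds in Theorems 1 and 2 for $\Theta_q$ tend to zero whenever $\log M=o(\rho_n^{-2})$. This includes all $M\le e^{\sqrt n}$.*
2. *Otherwise, $\limsup\Delta_1(\mathcal G(\Theta_q),\sigma')>0$ for every fixed $\sigma'>0$.*
3. *For all large $n$, no randomized statistic has law within total variation distance $1/250$ of $Q_{\theta(P),\sigma}$ for all $P\in\mathcal G(\Theta_q)$.*

For hard sparsity the threshold is $s\log p=o(\sqrt n)$. For $q=1$ the equivalence always fails, although the rates agree. The condition resembles the $n^{-1/4}$ rule of semiparametric theory, but it concerns $\theta$ alone. Nothing is required of the nuisance.

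Here are three consequences that need no condition on the background.

**Corollary 2.** *Let $q=0$, $s=R_0\to\infty$, $p\ge n$ and $s\log p=o(\sqrt n)$. Fix $\alpha\in(0,1)$. There is one randomized statistic $\hat y$ with the following properties, uniformly over $\mathcal G(\Theta_0)$.*

1. *The Benjamini–Hochberg procedure at level $\alpha$, applied to the two-sided $z$-scores $\sqrt n\,\hat y_j/\sigma$, has false discovery rate at most $\alpha+o(1)$. Its power is within $o(1)$ of its power in (2).*
2. *If $(2\Phi(z_*)-1)^p=1-\alpha$, then $\min_\pm\|\hat y\mp\theta\|_\infty\le\sigma z_*/\sqrt n+2/n$ with probability at least $1-\alpha-o(1)$.*
3. *If every nonzero $|\theta_j|$ is at least $\sigma(\sqrt{2\log p}+\sqrt{2\log s})/\sqrt n$, then thresholding $\hat y$ at $\sigma\sqrt{2\log p/n}$ recovers the support with probability $1-o(1)$.*

*Proof.* All three statements hold in (2), by [2] and Gaussian tail bounds. For each support, take as test functions the false discovery proportion, the true positive proportion and the indicator of exact recovery. For each $b$ in a $1/n$-net of $\Theta_0$, add the indicator of $\min_\pm\|y\mp b\|_\infty\le\sigma z_*/\sqrt n+1/n$. Then $\log M=O(s\log p)$. Apply Theorem 2 and Lemma 5 below. ∎

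## 3 Proofs of Main Results

We write $Y\approx_\delta Y'$ if the two laws are within total variation distance $\delta$. Kullback–Leibler divergence and mutual information are denoted by $\mathrm{KL}$ and $I(\cdot\,;\cdot)$. The symbols $z,z',z_t$ denote fresh standard Gaussian vectors. Matrix norms without a subscript are spectral norms.

For a unit vector $u$, let $x_\perp$ be the projection of $x$ on $u^\perp$, and let $\theta_u$ be whichever of $\pm\theta$ is closer to $u$. We call $u$ a *pilot* if $\|u-\theta_u\|\le C_0\epsilon$, with $C_0$ from the following lemma.

**Lemma 1 (Pilots).** *Suppose Assumption 1 holds and $d\le n$.*

1. *From $n/4$ or more observations from $P\in\mathcal S_K(\Theta)$, one can compute a statistic with finitely many values that is a pilot with probability at least $1-2/n$.*
2. *From $y\sim N(\theta,I/N)$, with $\theta\in\Theta$ and $N\ge n/(4\sigma^2)$, one can compute a unit vector $u$ with $\|u-\theta\|\le C_0\epsilon$ with probability at least $1-2/n$.*
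3. *For $N'\ge N$, a kernel not depending on $\theta$ maps the law in part 2 to within $C_0\epsilon\sqrt{N'-N}+2/n$ of $N(\theta,I/N')$.*

In proving Theorems 1 and 2 we may assume that $\kappa$ is below a small constant, taking $M=1$ for Theorem 1. Set $\eta=\kappa^{2/5}/d$. Since $d^2/n\le\kappa$,
$$\epsilon\sqrt{\eta n}=\kappa^{1/5},\qquad \frac1{n\eta^2}\le\kappa^{1/5},\qquad \epsilon^2\le\kappa^{3/5}\eta,\qquad \sqrt n\,\epsilon^2\le\kappa^{1/2}. \tag{3}$$
By Lemma 1(3), changing the noise variance in (2) by a factor $1+O(\eta)$ costs $C\kappa^{1/5}$. In particular, we may assume that $4$ divides $n$.

### 3.1 Proof of the Lower Bound (Theorem 1)

First let $u$ be a fixed pilot, and let $y\sim N(\pm\theta,I/N)$ with $N=(1+\eta)n/(2\sigma^2)$. We simulate $n/2$ observations from $y$. Multiplying $y$ by the sign of $\langle u,y\rangle$ lets us take its mean to be $\theta_u$, at a cost of $e^{-cn}$.

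Put $b=(1-\lambda_2/\lambda_1)(\theta_u)_\perp$ and consider the i.i.d. vectors
$$\tilde X_i=U_i(u+b)+\sqrt{\lambda_2}\,(z_i)_\perp,\qquad U_i\sim N(0,\lambda_1),\quad i\le n/2 .$$
Given $U=(U_i)$, this sample has a sufficient statistic with law $N\big((\theta_u)_\perp,\lambda_1\sigma^2\|U\|^{-2}I\big)$ on $u^\perp$. By Chebyshev's inequality, its variance is at least $1/N$ except with probability $C/(n\eta^2)$. We can therefore draw $U$, add noise to $y_\perp$ to obtain the sufficient statistic, and generate the $\tilde X_i$ from it.

Both $\operatorname{Cov}(\tilde X_i)$ and $\Sigma_\theta$ are within $C\epsilon^2$ in Frobenius norm of
$$\lambda_2I+(\lambda_1-\lambda_2)\big[uu^T+u(\theta_u)_\perp^T+(\theta_u)_\perp u^T\big].$$
Both are also bounded below by $cI$. By Pinsker's inequality, the law of $(\tilde X_i)$ is within $C\sqrt n\,\epsilon^2$ of $N(0,\Sigma_\theta)^{\otimes n/2}$.

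Now start from (2) and condition on $\varsigma$. Raise the precision to $2N$ by Lemma 1(3). Split the result into independent $y_1,y_2\sim N(\varsigma\theta,I/N)$ by adding and subtracting Gaussian noise. Use a pilot computed from $y_1$ to convert $y_2$ into a half-sample. Up to the errors above, this half-sample has the right law and is independent of $y_1$. Use a pilot computed from it to convert $y_1$ into the other half. By (3), the total error is at most $C\kappa^{1/5}$. ∎

### 3.2 Proof of the Upper Bound (Theorem 2)

We begin by passing to priors.

**Lemma 2 (Reduction to priors).** *It suffices to prove the following for every finitely supported law of a pair $(P,J)$, with $P$ in the class and $J\in\{1,\dots,2M\}$. There is a randomized statistic $\hat y$, which may depend on this law, such that*
$$(J,\hat y)\approx_\delta(J,y).$$
*Here, given $(P,J)$, the data have law $P^{\otimes n}$ and $y$ follows the target sequence model, and $\delta$ is the claimed bound.*

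The next two lemmas convert information into bounds on expectations.

**Lemma 3 (Smoothing).** *Let $f$ take values in $[0,1]$, and put $\phi(x)=\mathbb Ef(x+\sqrt l\,z)$ and $v=\mathbb E\nabla\phi(z)$. Then $\|v\|\le l^{-1/2}$. If the law of $\zeta$ has divergence $\mathsf k$ from $N(0,I)$, then*
$$|\mathbb E\phi(\zeta)-\mathbb E\phi(z)-\langle v,\mathbb E\zeta\rangle|\le 2(\sqrt{\mathsf k}+\mathsf k)/l .$$

**Lemma 4 (Second moments).** *If $\langle x,v\rangle^4$ has mean at most $a'$ under both $\nu$ and $\nu'$ for every unit $v$, then*
$$\Big\|\int xx^T\,d(\nu-\nu')\Big\|\le2\sqrt{a'\,\mathrm{KL}(\nu\|\nu')} .$$

The following proposition is the central step. Its bound does not involve the ambient dimension.

**Proposition 1 (Gaussianization).** *Let $(P,J)$ take finitely many values, with $J\in\{1,\dots,M\}$. Given $(P,J)$, let $W_1,\dots,W_m$ and $Z_1,\dots,Z_k$ be two independent i.i.d. samples whose laws depend only on $P$. Let $\vartheta=\vartheta(P)$ lie in a set $T$ with metric entropy $H_T$, contained in the centered ball of radius $r\ge1$. Suppose there are numbers $a,a'$ and $\beta\le1$ such that, for every $P$:*

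1. *$A:=aI-\mathbb E_PZ_1Z_1^T\succeq I$, and $\mathbb E_P\langle Z_1,v\rangle^4\le a'$ for every unit $v$.*
2. *The mean $\mu_P=\mathbb E_PW_1$ satisfies $\|\sqrt m\,\mu_P-A\vartheta\|\le\beta$.*
3. *A Markov kernel $\mathsf K_P$ maps the law of $W_1$ to $N(\mu_P,I)$, and $\mathsf K_P(w,\cdot)$ has mean $w$ for every $w$.*

*Let $\eta\in[1/m,1]$ and $D=r^2+\log M$. Then there is a randomized statistic $\hat Y$ of the two samples with $(J,\hat Y)\approx_\delta(J,\vartheta+\sqrt{1+\eta}\,z)$, where*
$$\delta=C(a,a')\left[\sqrt{\frac D{\eta m}}+\frac{r\sqrt D+\int_0^r\sqrt{H_T(x)}\,dx}{\sqrt k}+\beta\right].$$

*Proof.* We may assume $D\le\eta m$, since otherwise the claim is trivial.

**Construction.** Draw $\tau$ uniformly from $\{0,\dots,k-1\}$. Let $\mathcal F_t$ be generated by $\tau,Z_1,\dots,Z_\tau,W_1,\dots,W_t$. Put
$$\bar A_t=\mathbb E[A\mid\mathcal F_{t-1}],\qquad B_t=\bar A_t^{-1},$$
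so that $0\preceq B_t\preceq I$. At step $t$, use fresh randomness to draw $P_t'$ from the posterior law of $P$ given $\mathcal F_t$, and then draw $G_t\sim\mathsf K_{P_t'}(W_t,\cdot)$. Define
$$\zeta_t=B_tG_t+(I-B_t^2)^{1/2}z_t,\qquad S_t=\zeta_1+\dots+\zeta_t,\qquad \hat Y=\frac{S_m}{\sqrt m}+\sqrt\eta\,z .$$

The construction has two exact properties.

**(a)** Given $(P,J,\mathcal F_{t-1},\zeta_1,\dots,\zeta_{t-1})$, the mean of $\zeta_t$ is $B_t\mu_P$. This holds because every $\mathsf K_{P'}$ preserves means, whether or not $P'=P$.

**(b)** Given $\mathcal F_{t-1}$, the pair $(P_t',W_t)$ has the same law as $(P,W_t)$. Hence $\zeta_t$ is conditionally a mixture of the laws $N(B_t\mu_P,I)$. By convexity, its conditional divergence from $N(0,I)$ is at most $(ar+1)^2/(2m)$.

We also use that $\zeta_1,\dots,\zeta_{t-1}$ are generated from $\mathcal F_{t-1}$ and auxiliary randomness. Given $\mathcal F_{t-1}$, they are independent of $(P,J)$ and of all the data.

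**Replacement.** Fix functions $f_1,\dots,f_M$ with values in $[0,1]$. Let $g=\vartheta/\sqrt m$ and $l_t=m-t+\eta m$, and put
$$E_t=\mathbb Ef_J\big(S_t+(m-t)g+\sqrt{l_t}\,z\big).$$
For $t=m$ the argument is $\sqrt m\,\hat Y$. For $t=0$ it is $\sqrt m(\vartheta+\sqrt{1+\eta}\,z)$. It therefore suffices to bound $|E_m-E_0|$.

Introduce the noisy copy $V=g+z'/\sqrt{2m}$, used only in the analysis, and the label $\Lambda=(J,V)$. Let $\xi$ be any function of $(P,J)$ with at most $e^b$ values. Then
$$I(\Lambda,\xi\,;\,\text{all data})\le\log M+b+I(V;P\mid J,\xi)\le D+b. \tag{4}$$
The last step compares the law of $V$ given $P$ with $N(0,I/(2m))$. That divergence is $m\|g\|^2\le r^2$.

Let $l_t'=l_t-(m-t)^2/(2m)$, so that $l_t'\ge l_t/2$. Define
$$\phi_t(x)=\mathbb E_z\,f_J\big(S_{t-1}+(m-t)V+x+\sqrt{l_t'}\,z\big).$$
This random function is measurable with respect to the $\sigma$-field $\mathcal H_{t-1}$ generated by $\Lambda$, $\mathcal F_{t-1}$ and $\zeta_1,\dots,\zeta_{t-1}$. Adding Gaussian variances gives
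$$E_t=\mathbb E\phi_t(\zeta_t),\qquad E_{t-1}=\mathbb E\phi_t(g+z).$$

Let $v_t=\mathbb E_z\nabla\phi_t(z)$. Let $\mathsf k_t$ be the expected divergence from $N(0,I)$ of the law of $\zeta_t$ given $\mathcal H_{t-1}$. Apply Lemma 3 conditionally to $\zeta_t$ and to $g+z$, and then use Jensen's inequality. This yields
$$|E_t-E_{t-1}|\le|\mathbb E\langle v_t,\zeta_t-g\rangle|+\frac4{l_t}\Big(\sqrt{\mathsf k_t}+\mathsf k_t+\frac r{\sqrt m}+\frac{r^2}m\Big). \tag{5}$$

**The nonlinear terms.** By property (b) and data processing,
$$\mathsf k_t\le I(\zeta_t;\Lambda,\zeta_1,\dots,\zeta_{t-1}\mid\mathcal F_{t-1})+\frac{Cr^2}m\le I(W_t;\Lambda\mid\mathcal F_{t-1})+\frac{Cr^2}m .$$
The chain rule and (4) give $\sum_t\mathsf k_t\le CD$. Also $l_t\ge\eta m$ and $\sum_tl_t^{-2}\le2/(\eta m)$. By the Cauchy–Schwarz inequality, the second terms in (5) sum to at most $C\sqrt{D/(\eta m)}$.

**The linear terms.** By property (a) and hypothesis 2,
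$$\sqrt m\,|\mathbb E\langle v_t,\zeta_t-g\rangle|\le\beta\sqrt{2/l_t}+|\mathbb E\langle B_tv_t,(A-\bar A_t)\vartheta\rangle| . \tag{6}$$
Let $\vartheta_0=0$. For $j\ge1$, let $\vartheta_j$ be a point nearest to $\vartheta$ in a minimal $r2^{-j}$-net of $T$. Then
$$\vartheta=\sum_{j\ge1}(\vartheta_j-\vartheta_{j-1}),\qquad \|\vartheta_j-\vartheta_{j-1}\|\le3r2^{-j}.$$
Put $\Lambda_j=(\Lambda,\vartheta_j,\vartheta_{j-1})$, and condition the $j$th term on $(\mathcal H_{t-1},\Lambda_j)$. The last term of (6) is then at most
$$\sqrt{2/l_t}\,\sum_{j\ge1}3r2^{-j}\;\mathbb E\big\|\mathbb E[A\mid\mathcal F_{t-1},\Lambda_j]-\mathbb E[A\mid\mathcal F_{t-1}]\big\| .$$

In both conditional expectations we may replace $A$ by $aI-Z_{\tau+1}Z_{\tau+1}^T$. By Lemma 4, the expected norm is at most
$$2\sqrt{a'\,I(Z_{\tau+1};\Lambda_j\mid\mathcal F_{t-1})}.$$
Averaging over $\tau$, and using the chain rule and (4),
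$$I(Z_{\tau+1};\Lambda_j\mid\mathcal F_{t-1})=\frac1k\,I(Z_1,\dots,Z_k;\Lambda_j\mid W_1,\dots,W_{t-1})\le\frac{D+2H_T(r2^{-j})}k .$$
Finally,
$$\sum_tl_t^{-1/2}\le2\sqrt m,\qquad \sum_jr2^{-j}\sqrt{H_T(r2^{-j})}\le2\int_0^r\sqrt{H_T(x)}\,dx .$$
Summing (6) over $t$ gives the remaining two terms of $\delta$. ∎

We now put PCA into this form. Fix a unit vector $u$ and a finitely supported law of $(P,J)$ under which $u$ is always a pilot. Write
$$\theta_u=\frac{u+h}{\|u+h\|},\qquad h\perp u .$$
Then $\|h\|\le C\epsilon$ and $\|u+h-\theta_u\|\le C\epsilon^2$. In blocks corresponding to $u$ and $u^\perp$, the eigenvector equation is
$$\Sigma_{\perp u}=(\lambda_1I-\Sigma_{\perp\perp})h,\qquad \Sigma_{uu}=\lambda_1-\langle\Sigma_{\perp u},h\rangle. \tag{7}$$
Since $\Sigma\preceq\Sigma_\theta$, we have $\Sigma_{\perp\perp}\preceq\lambda_2'I$, where $\lambda_2'=\lambda_2+\lambda_1C_0^2\epsilon^2$.

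We will apply Proposition 1 on $u^\perp$, with $2M$ labels and $\vartheta=\nu h$ for a known $\nu\asymp\sqrt n$. The map $\theta_u\mapsto h$ is Lipschitz near $u$, so $H_T(x)\le H(cx/\sqrt n)$. By Assumption 1 and the monotonicity of $H$, we may take
$$r=C\sqrt d,\qquad \int_0^r\sqrt{H_T(x)}\,dx\le Cd,\qquad D\le C(d+\log M). \tag{8}$$

#### 3.2.1 Case 1: Gaussian data

**Local step.** Take $n/2$ observations and put $U_i=\langle u,X_i\rangle$. Given $U$, the $(X_i)_\perp$ are independent with laws $N(U_ib,\Gamma)$, where
$$b=\frac{\Sigma_{\perp u}}{\Sigma_{uu}},\qquad \Gamma=\Sigma_{\perp\perp}-\frac{\Sigma_{\perp u}\Sigma_{\perp u}^T}{\Sigma_{uu}}\preceq\lambda_2'I .$$
Equation (7) gives the exact identity
$$(\lambda_1I-\Gamma)h=\lambda_1b .$$
It also gives $\Sigma_{uu}=\lambda_1-O(\epsilon^2)$. By (3) and Chebyshev's inequality, except with probability $C\kappa^{1/5}$,
$$\big|\,2\|U\|^2/(n\lambda_1)-1\big|\le\eta .$$
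Condition on such a $U$, and replace the prior by the resulting posterior.

Let $m=k=n/4$. Rotate the sample by an orthogonal matrix that sends $U$ to $\|U\|m^{-1/2}(1,\dots,1,0,\dots,0)$, with $m$ ones. This produces $m$ vectors with law $N(\|U\|b/\sqrt m,\Gamma)$ and $k$ vectors with law $N(0,\Gamma)$, all independent. Divide the first group by $\sqrt{\lambda_2'}$ to obtain the $W_t$. Divide the second by $\sqrt{\lambda_1-\lambda_2'}$ to obtain the $Z_i$.

The hypotheses of Proposition 1 hold with $\beta=0$, with $a,a'\le C$, and with
$$A=\frac{\lambda_1I-\Gamma}{\lambda_1-\lambda_2'},\qquad \mathsf K_P(w,\cdot)=N(w,I-\Gamma/\lambda_2'),\qquad \nu=\frac{\|U\|(\lambda_1-\lambda_2')}{\lambda_1\sqrt{\lambda_2'}} .$$
Note that $\nu^2=(1+O(\eta))\,n/(2\sigma^2)$. By (8), the error in the proposition is at most $C(\kappa^{3/10}+\kappa^{1/2})$.

Form $u+\hat Y/\nu$. Add Gaussian noise so that the nominal variance in every direction, including $u$, becomes
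$$\omega^2=(1+C_1\eta)\,\frac{2\sigma^2}n,$$
where $C_1$ is a sufficiently large constant. Replacing the mean $u+h$ by $\theta_u$ costs $C\sqrt n\,\epsilon^2$. We have thus built, from $n/2$ observations, a statistic $\tilde y$ with
$$(J,\tilde y)\approx_{C\kappa^{1/5}}(J,\theta_u+\omega z). \tag{9}$$

**Removing the pilot.** Take any prior as in Lemma 2, and split the sample into halves $X'$ and $X''$. Compute $u$ from $X'$. Apply (9) to $X''$, using the posterior given $X'$ and the event that $u$ is a pilot. That event fails with probability at most $2/n$. Multiplying the output by a uniform sign gives $\hat y_1$ with
$$(J,X',\hat y_1)\approx_{C\kappa^{1/5}}(J,X',y_1),\qquad y_1=\varsigma\theta+\omega z_1,$$
where $(\varsigma,z_1)$ is independent of $(P,J,X')$.

The remaining operations use only $(X',\hat y_1)$, so we may analyze them with $y_1$ in place of $\hat y_1$. Compute $u'$ from $y_1$ by Lemma 1(2). With probability at least $1-2/n$, it is a pilot and $\theta_{u'}=\varsigma\theta$. Given $P$, the sample $X'$ is independent of $y_1$. Apply (9) to $X'$, using the posterior given $y_1$ and the event that $u'$ is a pilot. This gives $\hat y_2$ with
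$$(J,y_1,\hat y_2)\approx_{C\kappa^{1/5}}(J,\ \varsigma\theta+\omega z_1,\ \varsigma\theta+\omega z_2).$$
The average of the two vectors has noise variance $(1+C_1\eta)\sigma^2/n$. Lemma 1(3) reduces this to $\sigma^2/n$ at a cost of $C\kappa^{1/5}$. Lemma 2 now gives part 1.

#### 3.2.2 Case 2: Sub-Gaussian data

Use $n/4$ observations to compute $u$. As before, condition on them and on the event that $u$ is a pilot. Use the next $k=n/4$ observations to form $Z_i=(X_i)_\perp/\sqrt{\lambda_1-\lambda_2'}$. Hypothesis 1 of Proposition 1 then holds with
$$A=\frac{\lambda_1I-\Sigma_{\perp\perp}}{\lambda_1-\lambda_2'}.$$

Divide the remaining observations into $m\asymp n/\log n$ blocks of size $b=\lceil4\log n\rceil$. With $U_i=\langle u,X_i\rangle$, define for each block
$$\Psi=b^{-1/2}\sum_iU_i(X_i)_\perp,\qquad E=\Big\{\sum_iU_i^2\le2K^2\lambda_1b\Big\}.$$
By (7), $\mathbb E\Psi=\sqrt b\,(\lambda_1-\lambda_2')Ah$, which has norm at most $C$. Markov's inequality applied to $\exp\big(\sum_iU_i^2/(K^2\lambda_1)\big)$ gives $\mathbb P(E^c)\le e^{-b}$.

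We claim that $\Psi1_E$ is sub-Gaussian. Fix a unit $v\perp u$. Bernstein's inequality gives
$$\mathbb P(|\langle\Psi,v\rangle|>x)\le C\exp\big(-c\min\{x^2,x\sqrt b\}\big).$$
On $E$, we have $\langle\Psi,v\rangle^2\le C\sum_i\langle X_i,v\rangle^2$, and hence
$$\mathbb P(|\langle\Psi,v\rangle|1_E>x)\le2^be^{-cx^2}.$$
Use the first bound for $x\le C\sqrt b$ and the second for larger $x$. This proves $\|\langle\Psi,v\rangle1_E\|_{\psi_2}\le C$.

By Lemma 7 in the Appendix, hypothesis 3 holds for $W=\Psi1_E/C_2$ when $C_2$ is a large constant. By Cauchy–Schwarz in each direction, truncation changes the mean of $\Psi$ by at most $C\sqrt b\,e^{-b/2}$. Hypothesis 2 therefore holds with
$$\nu=\sqrt{mb}\,(\lambda_1-\lambda_2')/C_2\asymp\sqrt n,\qquad \beta\le C/n .$$

Apply Proposition 1 with its parameter $\eta$ equal to $1$. By (8) and $d\ge\log n$, its error is at most $C\kappa^{1/2}$. Add noise to $u+\hat Y/\nu$ to reach variance $\bar\sigma^2/n$ in every direction, and multiply by a uniform sign. Replacing $u+h$ by $\theta_u$ again costs $C\sqrt n\,\epsilon^2$. Lemma 2 gives part 2. ∎

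### 3.3 Proof of the Sharp Threshold (Theorem 3)

**Part 1.** The hypothesis is impossible for $q=1$. For $q<1$, the claim follows from the next lemma.

**Lemma 5.** *If $q\in[0,1)$, $R_q\ge1$ and $n\le p\le e^n$, then $\Theta_q$ satisfies Assumption 1 with $d=C_qn\rho_n^2$.*

**Part 2.** We show that the sign of $\theta_1\theta_2$ cannot be tested. For a small constant $c_0>0$, let
$$s=R_q\Big(\frac n{\log p}\Big)^{q/2},\qquad k=\big\lfloor\min\{s/3,\sqrt n\}\big\rfloor,\qquad \gamma^2=\min\Big\{\frac{c_0k\log p}n,\ n^{-1/2}\Big\}.$$
Choose a uniformly random $k$-subset of $\{3,\dots,p\}$, and let $w$ equal $k^{-1/2}$ on it and zero elsewhere. Put
$$g=\lambda_1-\frac{\lambda_2}2,\qquad x=\frac{\gamma g}{g^2-\gamma^2},\qquad t=\frac{\gamma^2}{g^2-\gamma^2},$$
and
$$\Sigma_*=\operatorname{diag}\big(\lambda_1-\gamma x,\tfrac{\lambda_2}2,\dots,\tfrac{\lambda_2}2\big),\qquad \Sigma_{\pm,w}=\Sigma_*+\gamma\big[(e_1\pm e_2)w^T+w(e_1\pm e_2)^T\big].$$

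Direct multiplication shows that $e_1\pm te_2+xw$ is an eigenvector of $\Sigma_{\pm,w}$ with eigenvalue $\lambda_1$. The other eigenvalues are $\lambda_2/2+O(\gamma)$. For small $c_0$, the normalized eigenvector satisfies
$$\sum_j|\theta_j|^q\le2+k\Big(\frac{\log p}n\Big)^{q/2}\le2+\frac{R_q}3\le R_q .$$
Hence these laws belong to $\mathcal G(\Theta_q)$ for large $n$.

Let $\bar P_\pm$ be the mixtures over $w$ of the sample laws, and let $P_*=N(0,\Sigma_*)^{\otimes n}$. For small symmetric $F$ and $F'$, the likelihood ratios of $N(0,I+F)$ and $N(0,I+F')$ with respect to $N(0,I)$ have inner product $\det(I-FF')^{-1/2}$. After whitening by $\Sigma_*$, this gives
$$1+\chi^2(\bar P_\pm\|P_*)=\mathbb E\big(1-\gamma_1^2\langle w,w'\rangle\big)^{-n}\le\mathbb Ee^{2n\gamma_1^2\langle w,w'\rangle}\le\exp\Big(\frac{k^2}{p-2}\,p^{Cc_0}\Big).$$
Here $\gamma_1\le C\gamma$ and $w'$ is an independent copy of $w$. The last step bounds the hypergeometric moment generating function by the binomial one. Since $k^2\le n\le p^{1/(1+c_*)}$, the right side tends to $1$ if $c_0$ is small enough in terms of $c_*$. Thus $\bar P_+$ and $\bar P_-$ are asymptotically indistinguishable.

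In the sequence model with noise level $\sigma'$, the function $1\{y_1y_2>0\}$ has mean $\Phi(\pm\sqrt n\,t/\sigma')+o(1)$ under the two families. Therefore
$$\Delta_1(\mathcal G(\Theta_q),\sigma')\ge\Phi(\sqrt n\,t/\sigma')-\tfrac12-o(1).$$
Since $s\log p=n\rho_n^2$, we have $\sqrt n\,t\ge c\min\{\sqrt n\,\rho_n^2,1\}$. This proves part 2.

**Part 3** is proved in Appendix A.3. ∎

## 4 Conclusion and Further Extensions

When the leading eigenvector can be estimated faster than $n^{-1/4}$, an unknown background costs nothing relative to the sequence model, for any loss covered by Corollary 1. The quantity $\sigma^2$ of [23] is then the exact noise variance for Gaussian data. For $\ell_q$ balls beyond this threshold, the comparison fails already for testing the sign of one loading.

The statistic $\hat y$ comes from a minimax argument, and we make no claim that it can be computed in polynomial time. Finding an efficient version for a particular task, such as false discovery control, is a natural next problem. We also do not know the best noise level in the sub-Gaussian theorem. Proposition 1 is not specific to one eigenvector, and it may extend the equivalence to principal subspaces.

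## A Appendix

### A.1 Additional Technical Tools

We quote two results. The second is used only for sub-Gaussian data.

**Lemma 6 (Talagrand [20]).** *If the law of $\zeta$ has divergence $\mathsf k$ from $N(0,I)$, then $\zeta$ can be coupled with $z\sim N(0,I)$ so that $\mathbb E\|\zeta-z\|^2\le2\mathsf k$.*

**Lemma 7 (van Handel [22]; Strassen [19]).** *There is a universal $c>0$ with the following property. If $W$ has mean $\mu$ and $\|\langle W-\mu,v\rangle\|_{\psi_2}\le c$ for every unit $v$, then $\mathbb E\varphi(W)\le\mathbb E\varphi(\mu+z)$ for every convex $\varphi$. Consequently, $W$ can be coupled with $G\sim N(\mu,I)$ so that $\mathbb E[G\mid W]=W$.*

The conditional law of $G$ given $W=w$ is the kernel needed in Proposition 1. On the exceptional null set we define it to be the point mass at $w$.

### A.2 Proofs for Theorems 1 and 2

**Proof of Lemma 1.** Assumption 1 implies $H(\epsilon)\le d$. Let $\mathcal N$ be an $\epsilon$-net of $\Theta$ with at most $e^d$ points, and choose $b_0\in\mathcal N$ within $\epsilon$ of $\theta$.

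For part 1, let $S$ be the sample second-moment matrix, and let $u$ maximize $b^TSb$ over $\mathcal N$. Write $e(b)=\|b-\theta_b\|$. The variable
$$\langle X,b\rangle^2-\langle X,\theta\rangle^2=\langle X,b-\theta\rangle\langle X,b+\theta\rangle$$
has $\psi_1$-norm at most $Ce(b)$. By Bernstein's inequality and a union bound, with probability at least $1-2e^{-d}$,
$$|b^T(S-\Sigma)b-\theta^T(S-\Sigma)\theta|\le C\epsilon\,e(b)\qquad\text{for all }b\in\mathcal N .$$
As in the curvature lemma of [23],
$$\tfrac12(\lambda_1-\lambda_2)e(b)^2\le\lambda_1-b^T\Sigma b\le\lambda_1e(b)^2 .$$
Comparing $u$ with $b_0$ gives $e(u)^2\le C\epsilon^2+C\epsilon\,e(u)$, so $e(u)\le C_0\epsilon$.

For part 2, write $y=\theta+N^{-1/2}z$ and let $u$ be the point of $\mathcal N$ nearest to $y$. Then
$$\|u-\theta\|^2\le\epsilon^2+2N^{-1/2}\langle z,u-b_0\rangle .$$
With probability at least $1-e^{-d}$, we have $\langle z,b-b_0\rangle\le2\sqrt d\,\|b-b_0\|$ for all $b\in\mathcal N$. This gives the claim.

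For part 3, output
$$\frac{Ny+(N'-N)u+\sqrt{N'-N}\,z'}{N'} .$$
With $\theta$ in place of $u$, this has exactly the law $N(\theta,I/N')$. Given $y$, the replacement costs at most $\sqrt{N'-N}\,\|u-\theta\|$ in total variation. ∎

**Proof of Lemma 2.** Fix $f_1,\dots,f_M$ and put $f_{M+j}=1-f_j$. Let $\mathcal P_0$ be a finite subclass. As $\hat y$ ranges over randomized statistics, the vectors
$$\Big(\mathbb E_Pf_j(\hat y)-\int f_j\,dQ_{\theta(P),\sigma}\Big)_{P\in\mathcal P_0,\ j\le2M}$$
form a convex set. By hypothesis, each convex combination of the coordinates can be made at most $\delta$. By the separating hyperplane theorem, the infimum over $\hat y$ of the largest coordinate is at most $\delta$.

To treat the whole class, first add independent $N(0,tI)$ noise to each observation, with $t>0$ small. This preserves $\theta$ and preserves Gaussianity. It replaces each $\lambda_i$ by $\lambda_i+t$, and $K$ by at most $2K$. A tight family convolved with a fixed density is totally bounded in total variation, and so is the family of sequence-model laws. Apply the preceding paragraph to a fine finite net of the pairs formed by a smoothed sample law and its sequence-model law.

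Now let the mesh, and then $t$, tend to zero with $n$ and $p$ fixed. Our constants are locally bounded in $(\lambda_1,\lambda_2,K)$, and $Q_{\theta,\sigma}$ is continuous in $\sigma$ uniformly in $\theta$. The bound for the whole class follows. The same argument applies with $\bar\sigma$ in place of $\sigma$. ∎

**Proof of Lemma 3.** Differentiating the Gaussian density gives
$$\nabla\phi(x)=l^{-1/2}\,\mathbb E\big[zf(x+\sqrt l\,z)\big],\qquad \nabla^2\phi(x)=l^{-1}\,\mathbb E\big[(zz^T-I)f(x+\sqrt l\,z)\big].$$
Test these against unit vectors and against symmetric matrices of unit Frobenius norm. This shows $\|\nabla\phi\|\le l^{-1/2}$ and $\|\nabla^2\phi\|_F\le\sqrt2/l$. The Gaussian Poincaré inequality then gives $\mathbb E\|\nabla\phi(z)-v\|^2\le2/l^2$.

Couple $\zeta$ and $z$ by Lemma 6. By Taylor's theorem,
$$|\phi(\zeta)-\phi(z)-\langle v,\zeta-z\rangle|\le\|\nabla\phi(z)-v\|\,\|\zeta-z\|+\frac{\|\zeta-z\|^2}{\sqrt2\,l}.$$
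Take expectations and apply the Cauchy–Schwarz inequality. ∎

**Proof of Lemma 4.** Identify the laws with their densities, and let $\varphi(x)=\langle x,v\rangle^2$ for a unit $v$. Then
$$\Big|\int\varphi\,(\nu-\nu')\Big|\le\big\|\varphi(\sqrt\nu+\sqrt{\nu'})\big\|_2\,\big\|\sqrt\nu-\sqrt{\nu'}\big\|_2\le2\sqrt{a'}\,\sqrt{\mathrm{KL}(\nu\|\nu')} .\qquad ∎$$

### A.3 Proofs for Theorem 3

**Proof of Lemma 5.** We have $n\rho_n^2\ge\log p\ge\log n$. For $q=0$, the volume bound gives $H(x)\le R_0\log(3p/x)$ for $x\le1$. Since $\epsilon\ge p^{-1/2}$, the entropy integral is at most $C\epsilon\sqrt{R_0\log p}$, which gives the claim.

For $q\in(0,1)$ and $x\le1$, round each coordinate toward zero to a multiple of $t=(x^2/R_q)^{1/(2-q)}$. The squared error is at most $R_qt^{2-q}=x^2$. The rounded vector is $t$ times an integer vector $m$ with
$$\sum_j|m_j|^q\le k:=(R_q/x^q)^{2/(2-q)} .$$
The number of such vectors is at most
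$$p^k\Big(\sum_{i\in\mathbb Z}p^{-|i|^q}\Big)^p\le p^ke^{C_q}.$$
Hence $H(2x)\le C_qk\log p$, and
$$\int_0^\epsilon\sqrt{H(x)}\,dx\le C_q\,\epsilon\,(R_q/\epsilon^q)^{1/(2-q)}\sqrt{\log p}.$$
This is at most $\sqrt n\,\epsilon^2$ when $\epsilon$ is a sufficiently large multiple of $\rho_n$. ∎

**Proof of Theorem 3, part 3.** Suppose $\hat y$ has total variation error at most $\delta=1/250$ throughout the class. Put $\xi=(\operatorname{sign}(\hat y_1\hat y_j))_{j\ge2}\in\{\pm1\}^{p-1}$. Let $\Pi$ be the projection onto the span of the $n$ vectors $(X_{i2},\dots,X_{ip})$. We show that $\Pi\xi$ must be large, and that a singular background then exposes $\hat y$.

Let $P_0=N(0,\Sigma_{e_1})^{\otimes n}$ and
$$T_j=\frac{\sum_iX_{i1}X_{ij}}{\sqrt{n\lambda_1\lambda_2}},\qquad j\ge2.$$
Consider the spiked law obtained by rotating $e_1$ toward $e_j$ through the angle $t\sigma/\sqrt n$, with $t=1/10$. Its eigenvector lies in $\Theta_q$. Its likelihood ratio $\ell_j$ with respect to $P_0$ involves only two coordinates. Local asymptotic normality of this bivariate model gives
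$$\log\ell_j=tT_j-t^2/2+o_P(1),\qquad T_j\Rightarrow N(0,1).$$
By uniform integrability, and uniformly in $j$,
$$\mathbb E_0|\ell_j-1-tT_j|\le\big(e^{t^2}-1-t^2\big)^{1/2}+o(1)\le t^2+o(1).$$
In the sequence model, this rotation raises the mean of $\xi_j$ by $2\Phi(t)-1+o(1)$. Therefore
$$t\,\mathbb E_0\xi_jT_j\ge2\Phi(t)-1-t^2-4\delta-o(1),$$
so $\mathbb E_0\xi_jT_j\ge1/2$ for large $n$. The vector $(T_j)$ lies in the range of $\Pi$, and $\mathbb E_0T_j^2=1$. By Cauchy–Schwarz,
$$\mathbb E_0\|\Pi\xi\|^2\ge(p-1)/4. \tag{10}$$

Now draw $w$ uniformly from the unit sphere of $e_1^\perp$, and take $\Sigma=\Sigma_{e_1}-\lambda_2ww^T$. Let $\bar P$ be the resulting mixture law of the sample. Under both $P_0$ and $\bar P$, the first column of the data matrix has the same law and is independent of the other columns. Those columns have a rotation-invariant law. Their $n\times n$ Gram matrix is Wishart, with $p-1$ degrees of freedom under $P_0$ and $p-2$ under $\bar P$.

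The ratio $dP_0/d\bar P$ is therefore proportional to the square root of the determinant of this Gram matrix. By the Bartlett decomposition and the bound $(\mathbb E\chi_k)^2\ge k-1$,
$$1+\chi^2(P_0\|\bar P)\le\prod_{k=p-1-n}^{p-2}\frac k{k-1}=\frac{p-2}{p-2-n}\to1 .$$
So (10) also holds under $\bar P$, up to $o(p)$.

Under the mixture, given the data and $\hat y$, the vector $w$ is uniform on the unit sphere of $\ker\Pi$. Hence
$$\mathbb E\langle\xi,w\rangle^2=\frac{\mathbb E\|(I-\Pi)\xi\|^2}{p-1-n}\le\frac34+o(1).$$
If $\hat y$ instead had law $Q_{e_1,\sigma}$ for every $w$, then $\langle\xi,w\rangle$ would have second moment $1$ and fourth moment at most $3$. The two joint laws of $(w,\hat y)$ are within $\delta$ in total variation. A maximal coupling and the Cauchy–Schwarz inequality give
$$\tfrac14-o(1)\le\sqrt{3\delta}<0.11,$$
a contradiction. ∎
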